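# How Many Perceptrons Are Needed to Learn One from Unreliable Witnesses?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen reduced the learning of a noisy perceptron to *witness identification*: given an unsatisfactory hypothesis, produce a vector that it misclassifies. With nearly infallible witnesses, her reduction needs no hypothesis larger than one perceptron. We determine, up to polylogarithmic factors, how large the hypotheses must be when each witness is adversarially wrong with probability $\delta\le 1/3$. Consider learners in $R^n$ that see the data only through a witness oracle, and whose hypotheses are arbitrary Boolean combinations of $k$ linear thresholds. Reaching error below $1/4$ takes $2^{\Omega(\delta n/k)}$ queries on examples with $O(\log n)$-bit coordinates. If $k\le\delta n/2-1$, it takes $\Omega(2^{b/n}/n^2)$ queries on examples with $b$-bit coordinates. Conversely, if computation between queries is unrestricted, polynomially many queries suffice with majority votes of $O((1+\delta n)\log^3 n)$ perceptrons.

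The converse rests on a geometric theorem. For $\alpha\le 2/5$ and every distribution on $R^n$ that vanishes on hyperplanes, there are $O((1+\alpha n)\log^3 n)$ points such that every open halfspace of measure at least $1-\alpha$ contains most of them.

## 1. Introduction

Blum, Frieze, Kannan, and Vempala [3] showed that a perceptron can be learned in polynomial time under random classification noise, by a hypothesis assembled from polynomially many linear thresholds. Cohen [7] brought that number down to one. Her algorithm has two parts. The first turns noisy samples into a *witness* against any unsatisfactory hypothesis, that is, a vector on which the hypothesis and the target disagree. The second feeds the witnesses to the Ellipsoid algorithm. The second part does not depend on the noise model, and she used it to treat other kinds of noise as well.

One false witness can ruin the Ellipsoid algorithm, and most of the work in [7] goes into making false witnesses extremely rare. We ask how far any reduction to witness identification can relax this requirement, and at what price in hypothesis size. The learner proposes hypotheses built from $k$ linear thresholds. It is told when a hypothesis is good. Otherwise it receives a vector that is a witness with probability at least $1-\delta$ and is arbitrary in the remaining case.

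Previous algorithms lie at the two ends of the range of $k$. For $\delta=0$, one perceptron and polynomially many queries suffice [14]. Emamjomeh-Zadeh and Kempe [8] extend this to unreliable feedback, under a condition that forces $\delta=O(1/n)$. At the other end, a weighted majority of all candidate perceptrons tolerates every fixed $\delta<1/2$ [8, 13], and sampling reduces such a vote to $O(n)$ perceptrons (see [10]). We know of no earlier bounds that describe the range in between.

Our main result is that about $\delta n$ thresholds are necessary. If $k\le\delta n/2-1$, no learner makes a number of queries polynomial in $n$ and the bit length $b$, whatever rule combines the thresholds. This covers majority votes, intersections, and decision lists of the kind used in [3]. A second construction shows that $\Omega(\delta n/\log n)$ thresholds are needed even when $b=O(\log n)$. Both bounds are unconditional and hold for randomized learners. They concern the reduction to witnesses, and do not apply to learners that also inspect the noisy samples.

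We also show that the bound is nearly exact. For $\delta\le1/3$, a majority vote of $O((1+\delta n)\log^3 n)$ perceptrons allows polynomially many queries, although our learner does not run in polynomial time. The proof gives a theorem that interpolates between Rado's centerpoint theorem and Vapnik–Chervonenkis sampling. It also establishes, up to a factor $O(\log^3 n)$, the depth that Bukh, Matoušek, and Nivasch [5] conjectured for $k$-dimensional flats.

Section 2 defines the model and states the theorems. Section 3 proves the lower bounds. Section 4 proves the geometric theorem, and Section 5 applies it. Section 6 traces the ideas to earlier work, and Section 7 lists open questions.

## 2. Preliminaries and Outline

Throughout, $n\ge2$, $b\ge1$, $\log$ has base 2, and hidden constants are absolute. We use Carathéodory's theorem, the minimax theorem, and the following known facts.

**Proposition 2.1**

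1. [17] *Let $Z$ be a sum of $s$ independent variables in $[0,1]$, with $\mathrm E Z=\xi$. Then $\mathrm{Prob}\{Z\le\xi/2\}\le e^{-\xi/8}$, $\mathrm{Prob}\{Z\ge1.1\xi\}\le e^{-\xi/300}$, and $\mathrm{Prob}\{Z\le\xi-\gamma s\}\le e^{-2\gamma^2s}$ for $\gamma>0$. For $a\ge6\xi$, $\mathrm{Prob}\{Z\ge a\}\le2^{-a}$.*
2. [12] *With probability at least $1/2$, a sample of $O(n/\gamma^2)$ points from a distribution on $R^n$ estimates the measure of every open halfspace to within $\gamma$.*
3. [16] *Given $M$ affine functions on a space of dimension $d$, the set of those that are positive at a point takes at most $(M+1)^d$ values.*
4. [9] *If $m\ge n$ and every $n$ of the vectors $\mathbf g_1,\dots,\mathbf g_m\in R^n$ are linearly independent, there is a nonsingular $K$ such that the unit vectors $\mathbf u_i=K\mathbf g_i/\|K\mathbf g_i\|$ satisfy $\frac1m\sum_i\mathbf u_i\mathbf u_i^T=\frac1n\mathrm{Id}$.*
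5. [19] *For such $\mathbf u_i$, the sum of $r$ independent uniformly chosen matrices $\mathbf u_i\mathbf u_i^T$ has least eigenvalue at least $r/(2n)$, except with probability at most $ne^{-r/(8n)}$.*

### 2.1. Hypotheses and Witnesses

For $\mathbf h\in R^n$, let $X_{\mathbf h}$ be the set of integer vectors $\mathbf x$ with $\|\mathbf x\|_\infty\le2^b$ and $\mathbf h\cdot\mathbf x\ne0$. An *instance* is a target $\mathbf h$ together with a distribution $\chi$ on $X_{\mathbf h}$. The label of $\mathbf x$ is $\mathrm{sign}(\mathbf h\cdot\mathbf x)$.

**Definition 2.2** A *$k$-hypothesis* is a function $G:R^n\to\{-1,1\}$ determined by the outcomes of $k$ tests $\mathbf v_j\cdot\mathbf x>\theta_j$. It is *good* if $\mathrm{Prob}_\chi\{G(\mathbf x)\ne\mathrm{sign}(\mathbf h\cdot\mathbf x)\}<\epsilon$. A *witness* for $G$ is a point in the support of $\chi$ that $G$ misclassifies.

**Definition 2.3** A *$\delta$-unreliable oracle* receives a hypothesis $G$. If $G$ is good, it says so. Otherwise it returns a vector that, conditioned on the past, is a witness for $G$ with probability at least $1-\delta$.

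A *$k$-learner* is a randomized procedure that accesses the instance only by submitting $k$-hypotheses to the oracle. For every instance and every $\delta$-unreliable oracle, it must output a good $k$-hypothesis with probability at least $1/2$.

For $G(\mathbf x)=\mathrm{sign}(\mathbf v\cdot\mathbf x)$, the vector $-G(\mathbf x)\mathbf x$ plays the role of the witness in [7]. Cohen also accepts witnesses that are not themselves examples. Insisting on examples only strengthens our lower bounds.

### 2.2. Statement and sketch of our results

**Theorem 2.4 (Lower Bound)** *Let $0<\delta<1$, $0<\epsilon\le1/4$, and $k\ge1$. Suppose that a $k$-learner makes at most $q$ queries.*

1. *If $2^b\ge10n^4$, then $q+1\ge\frac15\exp\left(\frac{\delta n}{512k}\right)$.*
2. *If $k\le\delta n/2-1$, then $q+1\ge 2^{b/n}/(360n^2)$.*

A $k$-hypothesis is constant along a subspace of codimension at most $k$. We construct families of targets for which every such subspace contains a random vector that almost every target regards as positive with probability $1-\delta$. Moving far along this vector changes the true label and leaves the prediction unchanged. The oracle can therefore answer without consulting the target.

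**Theorem 2.5 (Upper Bound)** *For $\delta\le1/3$ and every $\epsilon>0$, there is a $k$-learner with $k=O((1+\delta n)\log^3n)$ that makes $\mathrm{poly}(n,b)$ queries. Its hypotheses are majority votes of perceptrons. Its running time is not restricted.*

**Theorem 2.6 (Committee)** *Let $0<\alpha\le2/5$, and let $\mu$ be a distribution on $R^n$ that vanishes on hyperplanes through the origin. There are $k=O((1+\alpha n)\log^3n)$ vectors $\mathbf v_1,\dots,\mathbf v_k$, each a positive combination of points in the support of $\mu$, such that for all $\mathbf x\in R^n$,*
$$\mu\{\mathbf g\mid\mathbf g\cdot\mathbf x>0\}\ge1-\alpha\quad\Longrightarrow\quad\mathbf v_j\cdot\mathbf x>0\text{ for more than half of the }j.$$

Each $\mathbf v_j$ is a sum of $\Theta(1/\alpha)$ suitably scaled samples. For a fixed $\mathbf x$, most of these sums have only positive terms. The difficulty is to serve all $\mathbf x$ at once with far fewer than $n$ vectors.

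## 3. Proof of the Lower Bound Theorem

### 3.1. An oracle that ignores the target

**Proposition 3.1** *Let $k\le n$, $\epsilon\le 1/4$, $0<\lambda\le1$, and $2^b\ge10n^3/\lambda$. Let $\mathcal H$ be a finite set of targets with $\|\mathbf h\|_1\le n$, each given with a distribution $\psi_{\mathbf h}$ on $X_{\mathbf h}$. Suppose that the following hold.*

1. *For every linear map $L:R^n\to R^k$ there is a random vector $\mathbf p\in\ker L$, with $\|\mathbf p\|_\infty\le1$, such that $\mathrm{Prob}\{\mathbf h\cdot\mathbf p\ge\lambda\}\ge1-\delta$ for all but an $\eta_1$ fraction of $\mathcal H$.*
2. *Every $k$-hypothesis has error at least $3/8$ under $\psi_{\mathbf h}$, for all but an $\eta_2$ fraction of $\mathcal H$.*

*Then a $k$-learner that makes at most $q$ queries satisfies $q+1\ge1/(2(\eta_1+\eta_2))$.*

**Proof:** Let $\chi_{\mathbf h}$ draw from $\psi_{\mathbf h}$ with probability $2/3$, and uniformly from $X_{\mathbf h}$ otherwise. Its support is $X_{\mathbf h}$.

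Fix a $k$-hypothesis $G$. Discard its constant tests and scale the others so that $\|\mathbf v_j\|_1=1$. We claim that some $\mathbf z\in\{1,\dots,4kn\}^n$ satisfies $|\mathbf v_j\cdot\mathbf z-\theta_j|>1$ for all $j$. Indeed, $\mathbf v_j$ has a coordinate of magnitude at least $1/n$. Once the other coordinates of $\mathbf z$ are fixed, at most $2n+1$ values of this coordinate violate the $j$th condition. A random $\mathbf z$ thus fails with probability at most $k(2n+1)/(4kn)<1$.

Let $L\mathbf x=(\mathbf v_j\cdot\mathbf x)_j$, draw $\mathbf p$ as in assumption 1, and put $\Lambda=5kn^2/\lambda$. Let $\tilde{\mathbf p}$ be $\Lambda\mathbf p$ with each coordinate rounded to the nearest integer. The *standard answer* to $G$ is
$$\mathbf x=\mathbf z-G(\mathbf z)\,\tilde{\mathbf p}.$$
Its distribution does not depend on the target, and $\|\mathbf x\|_\infty\le10n^3/\lambda\le 2^b$. Since $|\mathbf v_j\cdot\tilde{\mathbf p}|\le1/2$, we have $G(\mathbf x)=G(\mathbf z)$. If $\mathbf h\cdot\mathbf p\ge\lambda$, then
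$$\mathbf h\cdot\tilde{\mathbf p}\ge5kn^2-n/2>4kn^2\ge|\mathbf h\cdot\mathbf z|.$$
In that case the label of $\mathbf x$ is $-G(\mathbf z)$, and $\mathbf x$ is a witness.

Call $\mathbf h$ *ordinary* for $G$ if it is not an exception to either assumption. Then $G$ has error at least $1/4$ under $\chi_{\mathbf h}$, so it is not good. Moreover, the standard answer is a witness with probability at least $1-\delta$. The oracle for $\mathbf h$ gives the standard answer whenever $\mathbf h$ is ordinary for the query, and answers truthfully otherwise. This oracle is $\delta$-unreliable.

Choose $\mathbf h\in\mathcal H$ uniformly, and run the learner with standard answers to all its queries. The queries and the output are at most $q+1$ hypotheses, jointly independent of $\mathbf h$. With probability at least $1-(q+1)(\eta_1+\eta_2)$, the target is ordinary for all of them. In that event, the run against the real oracle with the same random choices is identical, and its output is not good. Hence $(q+1)(\eta_1+\eta_2)\ge1/2$. ∎

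### 3.2. Small coordinates

We prove part 1 of Theorem 2.4. Let $s=\lfloor\delta n/(16k)\rfloor$. The claim is trivial if $s=0$, so assume $s\ge1$. Number the coordinates $0,\dots,n-1$. Among the coordinates other than $0$, choose $s$ disjoint blocks of size $w=\lfloor(n-1)/s\rfloor$. Their union $U$ has size $sw\ge n-s\ge15n/16$. The targets are
$$\mathbf h_S=\mathbf e_0+\sum_{i\in S}\mathbf e_i,$$
where $S$ contains one coordinate from each block.

**Proposition 3.2** *Assumption 1 of Proposition 3.1 holds with $\lambda=1/n$ and $\eta_1=e^{-s}$.*

**Proof:** Every finite family of vectors in $R^k$ has a subfamily of size at most $k$ that expresses each member with coefficients in $[-1,1]$. To see this, take a subfamily that is a basis of the span and has maximum volume, and apply Cramer's rule.

Let $R=\lceil s/\delta\rceil\le n/(8k)$. Let $B_1\subset U$ index such a subfamily for the columns of $L$ in $U$. Let $B_2$ index one for the columns in $U\setminus B_1$, and continue up to $B_R$. The union $H$ of these disjoint sets has size at most $n/8$.

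The columns in $U\setminus H$ were present at every stage. For each $r$, their sum is therefore a combination of the columns in $B_r$ with coefficients in $[-n,n]$. This gives a vector $\mathbf p_r\in\ker L$, with $\|\mathbf p_r\|_\infty\le1$, that equals $1/n$ on $U\setminus H$ and vanishes outside $(U\setminus H)\cup B_r$. Let $\mathbf p$ be uniform among $\mathbf p_1,\dots,\mathbf p_R$.

Suppose that $S\not\subset H$. Then $\mathbf h_S\cdot\mathbf p_r\ge1/n$ unless $S$ meets $B_r$, which happens for at most $s\le\delta R$ values of $r$. By the inequality of arithmetic and geometric means, the fraction of sets $S$ contained in $H$ is at most $(|H|/(sw))^s\le(2/15)^s\le e^{-s}$. ∎

For assumption 2, let $\mathbf a_i=2\mathbf e_i-\mathbf e_0$, which is positive exactly when $i\in S$. The distribution $\psi_{\mathbf h_S}$ first picks a uniform block. With probability $1/2$ it outputs $\mathbf a_i$ for the member $i$ of $S$ in that block. Otherwise it outputs $\mathbf a_i$ for a uniform nonmember in that block.

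Fix $G$ and let $S$ be random. Within a block, the positive point and the negative point are each uniformly distributed, so the error of $G$ on the block has mean $1/2$. These errors are independent across blocks. Their average is below $3/8$ with probability at most $\eta_2=e^{-s/32}$. Proposition 3.1 now gives
$$q+1\ge\tfrac14e^{s/32}\ge\tfrac15\exp\left(\frac{\delta n}{512k}\right).$$

### 3.3. A linear number of thresholds

We prove part 2. Its hypothesis implies $n\ge4$. Let $N=\lfloor2^{b/n}/45\rfloor$. The claim is trivial if $N<n^2$, so assume $N\ge n^2$. Put $\lambda=(5N)^{-(n-1)}$. Since $10n^3\le9^{n-1}$, we have $10n^3/\lambda\le2^b$.

The targets are
$$\mathbf h_t=(1,t,\dots,t^{n-1}),\qquad t\in\{1/N,2/N,\dots,1\}.$$
We identify a vector $\mathbf p$ with the polynomial that has these coefficients, so that $\mathbf h_t\cdot\mathbf p=\mathbf p(t)$.

**Proposition 3.3** *Assumption 1 of Proposition 3.1 holds with this $\lambda$ and $\eta_1=n^2/N$.*

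**Proof:** Call a distribution $\nu$ on the $N$ values of $t$ *spread* if each of its atoms has mass at most $1/n^2$. We first find one vector $\mathbf p$ that serves a given spread $\nu$.

Let $J=\lfloor n/2\rfloor+1$. For $1\le j<J$, place a node $\tau_j$ at distance $1/(2N)$ to the right of the first value at which the cumulative mass of $\nu$ reaches $j/J$. The nodes are distinct. They cut the line into $J$ intervals, each of mass at most $1/J+1/n^2\le2/n$. Let $\pi(y)=\prod_j(y-\tau_j)$, and consider the $J$ polynomials
$$\frac{\pi(y)^2}{y-\tau_1},\qquad\frac{(\tau_{j+1}-\tau_j)\,\pi(y)^2}{(y-\tau_j)(y-\tau_{j+1})}\ \ (1\le j\le J-2),\qquad\frac{\pi(y)^2}{\tau_{J-1}-y}.$$
Their degrees are at most $2J-3\le n-1$. Away from the nodes, each is negative on one of the $J$ intervals and positive on the others. Their sum telescopes to zero.

Scale each polynomial so that its coefficient vector has $\ell_1$ norm 1. The polynomial $c\prod_i(y-y_i)$ has norm at most $|c|\prod_i(1+|y_i|)$. For every node $\tau$ and every target value $t$, we have $|t-\tau|/(1+|\tau|)\ge1/(5N)$. Hence each scaled polynomial has magnitude at least $\lambda$ at every target value.

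Zero is a convex combination of the scaled polynomials, and so also of their images under $L$. By Carathéodory's theorem in $R^k$, some convex combination $\mathbf p$ of at most $k+1$ of them lies in $\ker L$. It satisfies $\|\mathbf p\|_\infty\le1$, and $\mathbf p(t)\ge\lambda$ at all target values outside the corresponding intervals. Thus
$$\nu\{t\mid\mathbf p(t)<\lambda\}\le2(k+1)/n\le\delta.$$

There are finitely many placements of the nodes, and we fix one $\mathbf p$ for each. The spread distributions form a polytope. By the minimax theorem, there is a single random $\mathbf p$ such that $\mathrm{Prob}_{t\sim\nu,\,\mathbf p}\{\mathbf p(t)<\lambda\}\le\delta$ for every spread $\nu$. If $n^2$ values of $t$ had $\mathrm{Prob}\{\mathbf p(t)<\lambda\}>\delta$, the uniform distribution on them would contradict this. ∎

For assumption 2, let $\mathbf a_j=(1-2j,\,2N,\,0,\dots,0)$ for $1\le j\le N+1$. When $t=j/N$, the point $\mathbf a_j$ is positive and $\mathbf a_{j+1}$ is negative. Let $\psi_{\mathbf h_t}$ be uniform on these two points.

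The $\mathbf a_j$ lie in order on a line, so a $k$-hypothesis changes value at most $k$ times along them. Its error is therefore at least $1/2$ for all but $k$ targets, and we may take $\eta_2=k/N$. Proposition 3.1 gives
$$q+1\ge N/(4n^2)\ge2^{b/n}/(360n^2).$$
This completes the proof of Theorem 2.4.

## 4. Proof of the Committee Theorem

### 4.1. Scaling the distribution

If $\alpha\ge10^{-7}$ or $n\le10^7$, take the $O(n)$ points of Proposition 2.1(2) with $\gamma=1/20$. Otherwise we may increase $\alpha$ to $1/n$ if it is smaller. So assume $1/n\le\alpha<10^{-7}$, and put $\beta=2\alpha$.

By Proposition 2.1(2) there are sample points $\mathbf g_1,\dots,\mathbf g_m$, with $n\le m=O(n^3)$, that estimate all open halfspaces to within $\alpha$. Almost surely, every $n$ of them are linearly independent. Let $K$ and $\mathbf u_i$ be as in Proposition 2.1(4).

It suffices to find sums of the $\mathbf u_i$ such that every $\mathbf x$ that is positive on a $1-\beta$ fraction of the $\mathbf u_i$ is positive on more than half of the sums. Applying $K^{-1}$ to the sums then gives the $\mathbf v_j$.

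For the rest of this section, $\mathrm P$ and $\mathrm E$ refer to a uniform index $i\in\{1,\dots,m\}$, and $f_i=\mathbf x\cdot\mathbf u_i$.

### 4.2. Small functions have few level sets

The next proposition replaces the dimension $n$ by roughly $\rho n$ for functions that are small outside a $\rho$ fraction of the points. It assumes no bound on the large values.

**Proposition 4.1** *For every $\rho\ge1/n$ there is a family $\mathcal A$ of subsets of $\{1,\dots,m\}$, with $\ln|\mathcal A|=O(\rho n\log^2n)$, that has the following property. Whenever $\mathrm E\min\{f_i^2,1\}\le\rho$, some $A\in\mathcal A$ satisfies*
$$\{i\mid f_i>1\}\subset A\subset\{i\mid f_i>1/2\}.$$

**Proof:** By Proposition 2.1(3), the pair of outer sets takes at most $(2m+1)^n$ values. For each pair that arises from an $\mathbf x$ satisfying the hypothesis, fix one such $\mathbf x$. It suffices to treat these representatives.

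Let $Y$ be a list of $r=\lceil8n\ln(4n)\rceil$ independent uniform indices, and let $\Sigma=\sum_{i\in Y}\mathbf u_i\mathbf u_i^T$. Say that $Y$ *suits* $\mathbf x$ if
$$\Sigma\succeq\frac r{2n}\mathrm{Id}\qquad\text{and}\qquad\sum_{i\in Y}\min\{f_i^2,1\}\le4\rho r.$$
By Proposition 2.1(5) and Markov's inequality, this has probability at least $1/2$. We can therefore fix $O(n\log m)$ lists such that every representative is suited by one of them.

Let $Y$ suit $\mathbf x$, and let $I$ consist of the entries of $Y$ with $|f_i|>1$. Then $|I|\le4\rho r$. Put $W=\Sigma^{-1}\mathrm{span}\{\mathbf u_i\mid i\in I\}$. In the inner product defined by $\Sigma$, the orthogonal complement of $W$ consists of the vectors $\mathbf y$ with $\mathbf y\cdot\mathbf u_i=0$ for all $i\in I$. Write $\mathbf x=\mathbf w+\mathbf y$, with $\mathbf w\in W$ and $\mathbf y$ in this complement. By Cauchy–Schwarz,
$$\mathbf y^T\Sigma\mathbf y=\mathbf y^T\Sigma\mathbf x=\sum_{i\in Y\setminus I}(\mathbf y\cdot\mathbf u_i)f_i\le(\mathbf y^T\Sigma\mathbf y)^{1/2}(4\rho r)^{1/2}.$$
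Hence $\|\mathbf y\|^2\le8\rho n$.

We approximate $\mathbf y$ by perceptron steps. Start with $\mathbf z=\mathbf 0$. While some $i\le m$ has $|(\mathbf y-\mathbf z)\cdot\mathbf u_i|\ge1/4$, add $\pm\mathbf u_i/4$ to $\mathbf z$, with the sign of that dot product. Each step decreases $\|\mathbf y-\mathbf z\|^2$ by at least $1/16$, so there are at most $128\rho n$ steps. At the end, the set
$$A=\{i\mid(\mathbf w+\mathbf z)\cdot\mathbf u_i>3/4\}$$
satisfies the required inclusions.

It remains to count these sets. There are $O(n\log m)$ choices of $Y$, at most $(r+1)^{4\rho r}$ choices of $I$, and at most $(2m+1)^{128\rho n}$ choices of $\mathbf z$. Given these, $\mathbf w$ ranges over a fixed space of dimension at most $4\rho r$. By Proposition 2.1(3), $A$ then takes at most $(m+1)^{4\rho r}$ values. The logarithm of the product is $O(\rho n\log^2n)$. ∎

### 4.3. Choosing the committee

Let $T$ be the largest power of two with $\beta T\le10^{-5}$. Then $32\le T\le n$ and $T=\Theta(1/\alpha)$. Let $\mathcal T=\{2^{-7},2^{-6},\dots,T\}$, so that $13\le|\mathcal T|=O(\log n)$.

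For $t\in\mathcal T$, let $\mathcal A_t$ be the family of Proposition 4.1 for $\rho=3/t$. Choose $\Gamma=O(n\log^2n)$ large enough that for all $t\in\mathcal T$,
$$\ln|\mathcal A_t|\le\Gamma/t\qquad\text{and}\qquad e^{-\Gamma/t}\le1/(4|\mathcal T|).$$

Draw $k$ groups, each of $D=512T$ independent uniform indices, where
$$k=\lceil10^4|\mathcal T|\Gamma/D\rceil=O(\alpha n\log^3n).$$
The total number of entries is $M=kD\ge10^4|\mathcal T|\Gamma$. Each group contributes the sum of its vectors $\mathbf u_i$ to the committee.

**Proposition 4.2** *With probability at least $1/2$, the following hold for all $t\in\mathcal T$ and $A\in\mathcal A_t$.*

1. *If $\mathrm P(A)\ge1/(8t)$, then fewer than $k/4$ groups have fewer than $D/(16t)$ entries in $A$.*
2. *If $\mathrm P(A)\le\beta$, then at most $6\beta M+3\Gamma/t$ of the $M$ entries lie in $A$.*

**Proof:** Fix $t$ and $A$, and apply Proposition 2.1(1). In the first case, a given group has too few entries in $A$ with probability at most $e^{-D/(64t)}$. Since $k\le M/(512t)$, the probability that at least $k/4$ groups do is at most
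$$2^ke^{-M/(256t)}\le e^{-M/(512t)}\le e^{-2\Gamma/t}.$$
In the second case, the failure probability is at most $2^{-3\Gamma/t}\le e^{-2\Gamma/t}$. The sum over all $t$ and $A$ is at most $\sum_t2e^{-\Gamma/t}\le1/2$. ∎

### 4.4. Most of the sums are positive

Fix groups as in Proposition 4.2, and let $\mathbf x$ satisfy $\mathrm P\{f_i\le0\}\le\beta$. Put $Q(y)=\mathrm P\{|f_i|>y\}$. The quantity
$$\sup\{\,yQ(y)\mid y>0,\ Q(y)\ge1/T\,\}$$
is positive and finite. Scale $\mathbf x$ by a positive factor so that it equals 1. Then $Q(y)\le1/T+1/y$ for all $y>0$. For $t\in\mathcal T$ we obtain
$$\mathrm E\min\{f_i^2/t^2,1\}=\frac1{t^2}\int_0^t2yQ(y)\,dy\le\frac1T+\frac2t\le\frac3t.$$
Thus the family $\mathcal A_t$ applies to both $\mathbf x/t$ and $-\mathbf x/t$.

**The positive terms.** By the scaling, some $y$ has $Q(y)\ge1/T$ and $1/2\le yQ(y)\le1$. Then $1/2\le y\le T$. The power of two $t$ with $y/2<t\le y$ lies in $\mathcal T$ and has $Q(t)\ge1/(4t)$. Hence
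$$\mathrm P\{f_i>t\}\ge1/(4t)-\beta\ge1/(8t).$$
So some $A\in\mathcal A_t$ has $\mathrm P(A)\ge1/(8t)$, with $f_i>t/2$ throughout $A$. By Proposition 4.2(1), in all but fewer than $k/4$ groups the positive terms $f_i$ add up to at least $D/32$.

**The negative terms.** For each $t\in\mathcal T$, some member of $\mathcal A_t$ contains $\{i\mid f_i<-t\}$ and is contained in $\{i\mid f_i<0\}$. Its measure is at most $\beta$. By Proposition 4.2(2), the number $Z_t$ of entries with $f_i<-t$ satisfies
$$Z_t\le6\beta M+3\Gamma/t.$$
In particular,
$$Z_T\le k\,(3072\beta T+1536\Gamma/M)\le k/10.$$
Discard the at most $k/10$ groups that have an entry with $f_i<-T$. Every remaining entry satisfies
$$\max\{-f_i,0\}\le2^{-7}+\varphi_i,\qquad\text{where}\quad\varphi_i=\sum_{t\in\mathcal T,\ t<T}t\cdot\mathbf 1\{f_i<-t\}.$$
The sum of $\varphi_i$ over all $M$ entries is
$$\sum_{t<T}tZ_t\le6\beta TM+3|\mathcal T|\Gamma\le4\cdot10^{-4}M.$$
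So at most $k/10$ groups have $\sum\varphi_i>D/64$, and we discard these too. In each remaining group, the negative terms have total magnitude at most $D/128+D/64<D/32$.

We have excluded fewer than $k/4+k/10+k/10<k/2$ groups, and in all the others the sum of the $f_i$ is positive. This completes the proof of Theorem 2.6.

## 5. Employing the Committee Theorem

### 5.1. The learner

We prove Theorem 2.5. Increasing $\delta$ if necessary, assume $\delta\ge1/(2n)$.

Let $F$ be the set of $\mathbf g\in[-1,1]^n$ such that $\mathrm{sign}(\mathbf h\cdot\mathbf x)\,\mathbf g\cdot\mathbf x>0$ throughout the support of $\chi$. By Cramer's rule, the system $\mathrm{sign}(\mathbf h\cdot\mathbf x)\,\mathbf g\cdot\mathbf x\ge1$ has a solution with coordinates of magnitude at most $n!\,2^{nb}$. After scaling this solution into $[-1/2,1/2]^n$, a cube of side $2^{-O(n(b+\log n))}$ around it lies in $F$. Hence $\mathrm{vol}(F)\ge2^{-O(n^2(b+\log n))}$.

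The learner maintains a region $S$, initially $[-1,1]^n$, and repeats the following round.

- Apply Theorem 2.6 to the uniform distribution on $S$, with $\alpha=1.2\delta$. Let $G(\mathbf x)=1$ if $\mathbf v_j\cdot\mathbf x>0$ for more than half of the $j$, and let $G(\mathbf x)=-1$ otherwise.
- Submit $G$ to the oracle $R$ times. If it is declared good, output it.
- Say that an answer $\mathbf x$ *contradicts* $\mathbf g$ if $G(\mathbf x)\,\mathbf g\cdot\mathbf x\ge0$. Remove from $S$ every point contradicted by more than $1.1\delta R$ of the answers.

**Progress.** Every answer, true or false, contradicts at least an $\alpha$ fraction of $S$. Otherwise $-G(\mathbf x)\mathbf x$ would be positive on a $1-\alpha$ fraction of $S$. It would then be positive on more than half of the $\mathbf v_j$, contrary to the definition of $G$. By averaging, each round removes at least a fraction $\alpha-1.1\delta=\delta/10$ of $S$. So while $S$ contains $F$, there can be at most $O(n^3(b+\log n))$ rounds. The learner gives up after this many rounds, or if $S$ has volume zero.

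**Correctness.** A true witness contradicts no point of $F$. The number of false answers in a round is stochastically dominated by a binomial variable with mean $\delta R$. It exceeds $1.1\delta R$ with probability at most $e^{-\delta R/300}$. For a suitable $R=O(n\log(nb))$, with probability at least $1/2$ this happens in no round. In that event $F$ remains in $S$, and the learner stops with a good hypothesis. This proves Theorem 2.5.

### 5.2. Deep flats

The *depth* of a flat is the infimum of the measures of the closed halfspaces that contain it. Bukh, Matoušek, and Nivasch [5] conjectured that every distribution on $R^d$ has a $k$-flat of depth $(k+1)/(k+d+1)$. Rado's theorem gives $1/(d+1-k)$. The best bound for general $k$ that we know of, due to Magazinov and Pór [15], exceeds this by $1/(3(d+1-k)^3)$.

**Corollary 5.1** *There is an absolute constant $C$ such that for $1\le k<d$, every distribution on $R^d$ that vanishes on hyperplanes has a $k$-flat of depth at least $k/(Cd\log^3d)$.*

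**Proof:** Put $\alpha=k/(Cd\log^3d)$. If $\alpha\le1/(d+1)$, any $k$-flat through a centerpoint will do. Otherwise, append a coordinate equal to 1 to all points and apply Theorem 2.6. For large $C$ the committee has at most $k$ vectors. Their last coordinates are positive, so they represent points of $R^d$. Take a $k$-flat through these points. If a closed halfspace containing it had measure below $\alpha$, the complementary open halfspace would contain most of the points, which is impossible. ∎

## 6. Summary and relation to previous work

Cohen [7] obtains a single perceptron by making witnesses almost infallible. For learners that work through witnesses alone, and $1/n\le\delta\le1/3$, the least hypothesis size that permits polynomially many queries lies between $\delta n/2-1$ and $O(\delta n\log^3n)$.

Proposition 3.1 follows the pattern of Angluin's approximate fingerprints [1], in which each query has an answer that rules out few targets. The maximum-volume bases of Section 3.2 are the barycentric spanners of [2]. Section 3.3 uses squared polynomials as in the classical proof that cyclic polytopes are neighborly [16]. The learner of Section 5 is a halving scheme of the kind used in [8, 13]. Its new ingredient is the small committee.

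Pilz and Schnider [18] also extend centerpoints to sets of several points, but in high dimension their depths remain $O(1/n)$. Cherapanamjeri [6] used Forster's scaling to compute a single approximate centerpoint. Voting over group sums is the median-of-means device. Splitting a function into dyadic levels after a change of density comes from work on embeddings into $\ell_1$ [4].

Proposition 4.1 is a metric relative of the bound on the number of low-weight codewords in [11]. Its use of perceptron steps to build a cover follows Zhang [20]. The subspace $W$ in its proof absorbs the arbitrarily large values of $f$, which keeps the committee size independent of $b$.

## 7. Discussion

**Logarithmic factors.** Some distributions need committees of more than $\alpha n$ vectors. Take $\mu$ uniform on small balls around the $n$ coordinate vectors. For any $k$ vectors, the maximum-volume argument of Proposition 3.2 gives an $\mathbf x$ that is orthogonal to all of them and positive on at least $n-k$ of the balls. We do not know whether $O(1+\alpha n)$ vectors always suffice. If they do, the conjecture of [5] holds up to a constant factor.

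**Running time.** The lower bounds allow unlimited computation, and the learner of Section 5 makes use of it, since it samples from a nonconvex region. We leave open whether larger hypotheses help learners that must run in polynomial time.

**Boolean examples.** Part 1 of Theorem 2.4 uses coordinates of polynomial magnitude. It would be interesting to know whether the same tradeoff holds for examples in $\{0,1\}^n$.
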